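# Co-clustering with many blocks: the local spectral gap and the algorithm Di-Split

Claude

*Autonomous unpublished manuscript*

## Abstract

Rohe, Qin and Yu bounded the number of nodes that their spectral algorithm DI-SIM misclusters under the degree corrected Stochastic co-Blockmodel. Their bound becomes vacuous once the weakest contrast between blocks falls below the noise of the whole graph. This paper gives a polynomial time algorithm, DI-SPLIT, that needs less: each collection of blocks must have one contrast above the noise in its own rows.

For $K$ blocks of comparable weight, the new bound replaces the smallest singular value $\lambda_K$ by a *local spectral gap* $\Lambda\ge\lambda_K$, at the cost of a factor $\log^3K$. The theorem covers arbitrary block matrices, heterogeneous degrees, and unequal numbers of sending and receiving blocks. In a cyclic model, it lowers the degree sufficient for weak consistency by a factor $\sqrt K$, up to logarithms. The same gain holds against later bounds that avoid $\lambda_K$. A lower bound shows that the exponent in the local noise level cannot be improved by any estimator.

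## Introduction

Large directed networks often contain many groups of senders and receivers, and these groups are not equally different from one another. In a citation network, two neighboring specialties cite nearly the same papers, while distant fields have almost no references in common. One singular value decomposition of the whole graph must detect both kinds of difference against the same noise, most of which comes from nodes irrelevant to the finer comparison.

Rohe, Qin and Yu (2012), henceforth RQY, introduced the degree corrected Stochastic co-Blockmodel and the algorithm DI-SIM. Their Theorem 3.1 bounds the proportions of misclustered senders and receivers by constant multiples of

$$
\frac{K\ln(4N/\epsilon)}{N_r\,\lambda_K^2\,m_y^2\,(\delta+\tau)}
\qquad\text{and}\qquad
\frac{K\ln(4N/\epsilon)}{N_c\,\lambda_K^2\,\gamma_z^2\,m_z^2\,(\delta+\tau)},
\tag{1}
$$

with probability $1-\epsilon$. Here there are $N_r$ senders, $N_c$ receivers, and $N=N_r+N_c$. The population Laplacian has rank $K$ and smallest positive singular value $\lambda_K$. The minimum expected degree is $\delta$, the regularizer is $\tau$, the minimum leverage scores are $m_y,m_z$, and $\gamma_z$ measures the separation of the receiving blocks. Since $m_y^2\le K/N_r$, consistency through (1) requires $\lambda_K^2(\delta+\tau)\gg\ln N$.

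This paper weakens that requirement. First, Section 1 presents DI-SPLIT, which splits the senders repeatedly at random thresholds and then takes a vote among the resulting partitions. Second, Theorem 2.1 bounds its error in terms of the local spectral gap. The theorem does not assume that the block matrix has full rank, is assortative, or is arranged in a hierarchy. Third, Corollary 2.2 gives a model in which both partitions are consistently estimated although all but a vanishing fraction of the $K$ singular values lie below the noise. Finally, Proposition 2.2 gives the lower bound.

## 1 Co-clustering by repeated splitting

Let $A\in\{0,1\}^{N_r\times N_c}$ be the adjacency matrix of a directed or bipartite graph. The algorithm clusters its rows. To cluster the columns, apply it to $A^\top$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_2$ is the second largest singular value, and $\operatorname{off}(M)$ is $M$ with its diagonal set to zero. The rows of $M$ indexed by $S$ form $M_S$. For numbers $w_i$, write $w(S)=\sum_{i\in S}w_i$. The letters $c,C$ denote positive constants that may change between lines and are absolute unless stated otherwise. The absolute constant $C_0$ is fixed and sufficiently large.

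### 1.1 The DI-SPLIT algorithm

The inputs are a regularizer $\tau\ge0$, a failure probability $\epsilon\in(0,1)$, an integer $h\ge1$, an accuracy parameter $t\ge1$, and three bounds $D,\omega,\rho$ described in (2) below. Put

$$
\ell=\ln\frac N\epsilon,\qquad \nu=\frac{h\ell}{D},\qquad
b_s=\min\{1,\ \omega2^{-s}+\rho^2+\nu^2\},\qquad
\kappa_s=\nu\big(tb_s+\sqrt{tb_s}\big).
$$

Ratios with a zero denominator in steps 1 and 2 are set to zero.

> **DI-SPLIT**
>
> 1. Independently give each edge color $0$ with probability $1/2$, color $s\in\{1,\dots,h\}$ with probability $1/(4h)$ each, and no color otherwise. Let $A^{(s)}$ hold the edges of color $s$. Let $\hat d_i,\hat p_j$ be twice the row and column sums of $A^{(0)}$. The *active* nodes are $\mathcal I=\{i:\hat d_i\ge100\ell\}$. Set
> $$\hat V=\sum_{i=1}^{N_r}(\hat d_i+\tau),\qquad \hat g_i=\frac{\hat d_i}{\sqrt{\hat d_i+\tau}},\qquad \hat w_i=\frac{\hat g_i^2}{\hat V},\qquad \hat v_i=\frac{\hat d_i}{\hat V}.$$
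> 2. For $s=1,\dots,h$, compute
> $$L^{(s)}_{ij}=\frac{4hA^{(s)}_{ij}}{\sqrt{(\hat d_i+\tau)(\hat p_j+\tau)}},\qquad Q^{(s)}=\operatorname{off}\big(L^{(s)}L^{(s)\top}\big).$$
> 3. Grow a tree of *cells* from the root $\mathcal I$. A cell $S$ is a leaf if $|S|\le1$ or $\hat w(S)\le2^{-h}$. Otherwise *examine* it as follows.
>    - Its *level* is the $s\in\{1,\dots,h\}$ with $2^{-s}<\hat v(S)\le2^{1-s}$.
>    - Let $u$ maximize $u^\top Q^{(s)}u$ over unit vectors supported on $S$ and orthogonal to $\hat g$. If the maximum is below $\kappa_s$, then $S$ is a leaf.
>    - Otherwise set $x_i=u_i/\hat g_i$ on $S$. Subtract a $\hat w$-weighted median chosen among these values, and rescale so that $\max_i|x_i|=1$. Draw a new uniform $U\in(0,1)$. The children of $S$ are the nonempty sets among $\{x_i>\sqrt U\}$, $\{x_i<-\sqrt U\}$ and $\{|x_i|\le\sqrt U\}$.
> 4. Grow $\lceil C_0\ell\rceil$ trees with the same coloring and independent uniforms. Let $\hat\Delta(i,i')$ be the fraction of trees that put $i$ and $i'$ in different leaves.
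> 5. The *core* of a remaining active node consists of the remaining active nodes within $\hat\Delta$-distance $0.1$. Choose a node whose core has the largest $\hat w$-weight. Remove the remaining active nodes within distance $0.2$ of it as one cluster. Repeat until none remain.
>
> Output: these clusters, and one more containing the inactive nodes.

Every split has at least two children, so a tree has fewer than $N_r$ splits. The algorithm is not given the number of blocks.

### 1.2 Interpreting the splits

The entries of $Q^{(s)}$ count common offspring, with high degree nodes down-weighted. Restricting to a cell removes rows but keeps every column, so each sender keeps all of its edges. A sender shares offspring with fewer senders in a small cell than in the whole graph. As a result, the noise in a cell with a fraction $v$ of the edges scales like $\sqrt v$, down to a floor.

For a general block matrix, the scores $x_i$ need not have a gap, and a split may cut through blocks. Random thresholds spread this damage over the nodes. The proof bounds the weighted *mean square* of the probabilities that nodes are cut off from their blocks. This is why the vote gives an error of order $1/t$, where the same estimate for one tree would give $1/\sqrt t$.

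## 2 Stochastic co-Blockmodel

### 2.1 The degree corrected model

**Definition 1** (RQY). Each row $i$ lies in one of $k_y$ sending blocks, denoted $y_i$. Each column $j$ lies in one of $k_z$ receiving blocks, denoted $z_j$. Under the **degree corrected Stochastic co-Blockmodel** (DC-ScBM), the $A_{ij}$ are independent Bernoulli variables with means
$$\mathscr A_{ij}=\theta_i^y\theta_j^zB_{y_iz_j},$$
where the $\theta$'s are positive and $B$ is nonnegative.

Assume that no row or column of $B$ is zero. A block is identified with its set of nodes.

### 2.2 Estimating the Stochastic co-Blockmodel with DI-SPLIT

Other work improves on (1) in several directions. Lei and Rinaldo (2015) and Le, Levina and Vershynin (2017) remove logarithmic factors. Gao et al. (2018), Zhou and Amini (2020) and Zhou (2026) obtain exponential error rates by refining an accurate initial partition. Qing (2026) proves exact recovery under the DC-ScBM, with conditions on the smallest singular value of $B$.

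Another line of work replaces $\lambda_K$ by the smallest distance between two blocks (McSherry, 2001; Chaudhuri, Chung and Tsiatas, 2012; Vu, 2018; Zhou and Amini, 2019). The last of these is closest to the present setting. For a square model with $K$ equal blocks on each side and degrees of order $d$, its bound has order $1/(\gamma^2d)$ at best, where $\gamma$ is defined before Proposition 2.1. Thus the closest pair of blocks is still compared with the noise of the whole graph. To my knowledge, Theorem 2.1 is the first polynomial time guarantee for arbitrary $B$ that compares each collection of blocks with its own noise level.

#### 2.2.1 Population notation

Let $d_i$ and $p_j$ be the row and column sums of $\mathscr A$, and let $\delta$ be the smallest of them. Then $\mathscr A_{ij}=d_i\pi_{y_i}(j)$ for probability vectors $\pi_a$. Define

$$
\mathscr L_{ij}=\frac{\mathscr A_{ij}}{\sqrt{(d_i+\tau)(p_j+\tau)}},\qquad
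V=\sum_i(d_i+\tau),\qquad v_i=\frac{d_i}V,\qquad w_i=\frac{d_i^2}{(d_i+\tau)V}.
$$

Call $w_i$ the *weight* of node $i$. If $\tau$ is at most the average of the $d_i$, the total weight lies in $[1/4,1]$. With equal degrees and $\tau=0$, every $w_i$ is $1/N_r$.

Call $(D,\omega,\rho)$ *admissible* if, for all $i,j$,

$$
0<D\le\min\{\delta+\tau,N\},\qquad \mathscr A_{ij}\le\omega\,v_i(p_j+\tau),\qquad \mathscr A_{ij}\le\rho\le1.
\tag{2}
$$

When $\tau$ is at most the average of the $d_i$, one may take $\omega=2\max_{a,b}B_{ab}B_{++}/(B_{a+}B_{+b})$. Here the $\theta$'s are scaled to sum to one in each block, and $+$ denotes summation. So $\omega$ does not grow with the degree heterogeneity inside blocks.

For a collection $T$ of sending blocks, $|T|$ is the number of blocks, while $\mathscr L_T$, $w(T)$ and $v(T)$ refer to their nodes.

**Definition 2.** The **local spectral gap** $\Lambda(\mathcal K)$ of a collection $\mathcal K$ of sending blocks is given by

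$$
\Lambda(\mathcal K)^2=\min_{T\subseteq\mathcal K,\ |T|\ge2}\frac{\sigma_2(\mathscr L_T)^2}{\beta(T)},
\qquad
\beta(T)=\min\Big\{1,\ (\omega+\sqrt\omega)\sqrt{w(T)}+\rho\Big\}.
$$

Write $\Lambda_y$ when $\mathcal K$ contains every sending block, and $\Lambda_z$ for the same quantity in the transposed model.

Let $\gamma_{aa'}=\sigma_2(\mathscr L_{\{a,a'\}})$ and $\gamma=\min_{a\ne a'}\gamma_{aa'}$. Then $\gamma>0$ exactly when no two rows of $B$ are proportional. Following RQY, write $\mathscr L=\bar YH\bar Z^\top$, where $\bar Y_{ia}=\mathbf 1\{i\in a\}\sqrt{w_i/w(a)}$ and $\bar Z$ is its analogue for columns. In (1), $\gamma_z$ is the smallest distance between two columns of $H$.

**Proposition 2.1.**

1. $\Lambda_y\ge\gamma$. If $\mathscr L$ has rank $K=k_y$, then $\gamma\ge\lambda_K$.
2. If the columns of $H$ have equal length, then $\Lambda_z^2\ge\gamma_z^2/2$.
3. If $\gamma>0$, then
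$$
\frac1{\Lambda_y^2}\le(\omega+\sqrt\omega)\max_a\Big(\sum_{a'\ne a}\frac{w(a)+w(a')}{\gamma_{aa'}^4}\Big)^{1/2}+\frac{\rho}{\gamma^2}.
$$

The proof is in Section C of the supplementary materials. For a sparse graph with equal block weights and bounded $\omega$, part 3 replaces the maximum of $\gamma_{aa'}^{-2}$ over $a'$ by its root mean square. There is therefore a gain whenever each block has few close neighbors.

#### 2.2.2 Definition of misclustered

RQY define misclustering through $k$-means centroids. DI-SPLIT has no centroids, so this paper uses the usual definition by matching.

**Definition 3.** Match some of the output clusters, one to one, with some of the sending blocks. A node is **misclustered** unless its cluster is matched with its block. Let $\mathscr M_y$ be the set of misclustered nodes under a matching that minimizes its weight. Define $\mathscr M_z$ in the same way for receivers.

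#### 2.2.3 Asymptotic performance

**Theorem 2.1.** *Let $A$ follow the DC-ScBM, and run DI-SPLIT with admissible $(D,\omega,\rho)$. Let $\mathcal K$ be any collection of two or more sending blocks, each of weight greater than $2^{3-h}$, and let $\mathcal K^c$ contain the other sending blocks. If*

$$
\Lambda(\mathcal K)^2D\ \ge\ C_0\,t\,h\ln(N/\epsilon),
\tag{3}
$$

*then, with probability at least $1-\epsilon$,*

$$
w(\mathscr M_y)\le C\Big(\frac{h^2}{t}+w(\mathcal K^c)\Big).
\tag{4}
$$

*Applied to $A^\top$, the same statement bounds the weight of $\mathscr M_z$.*

Sections A and B contain the proof.

The algorithm does not know $\mathcal K$. Blocks that are too small or too similar to be found can be left out of $\mathcal K$, and they then cost only a multiple of their own weight. Nodes of low degree do not spoil the bound either, since $|\mathscr M_y|\le\#\{i:w_i<x\}+w(\mathscr M_y)/x$ for every $x>0$.

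The user can set $t$ from the desired error in (4). The choice $\rho=1$ is always allowed. It makes $\omega$ irrelevant and gives $\Lambda_y=\gamma$. Taking $t$ as large as (3) permits gives a bound in the form of (1).

**Corollary 2.1.** *Suppose that $k_y\ge2$ and every sending block has weight at least $c_*/k_y$. For suitable $h$ and $t$, with probability at least $1-\epsilon$,*

$$
w(\mathscr M_y)\le C\,\frac{\log^3(2k_y)\ln(N/\epsilon)}{\Lambda_y^2D},
\tag{5}
$$

*where $C$ depends only on $c_*$. If, in addition, $\mathscr L$ has rank $K=k_y$ and $D=\delta+\tau$, then*

$$
\frac{|\mathscr M_y|}{N_r}\le C\log^3(2K)\,\frac{K\ln(N/\epsilon)}{N_r\,\Lambda_y^2\,m_y^2\,(\delta+\tau)}.
\tag{6}
$$

For bounded $K$, (6) is at least as strong as the first bound in (1), up to a constant. For growing $K$, it is stronger once $\Lambda_y^2/\lambda_K^2\gg\log^3K$. For receivers, in the setting of part 2 of Proposition 2.1, the transposed form of (5) has $\Lambda_z^2\ge\gamma_z^2/2$ where (1) has $\lambda_K^2\gamma_z^2$.

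The following model shows how large the gain can be.

**Definition 4.** The **cyclic ScBM** has $n$ rows and $n$ columns. Each side is divided into $K\ge2$ equal blocks labeled by $\mathbb Z_K$, and
$$\mathscr A_{ij}=\frac dn\,f(z_j-y_i),$$
where $f:\mathbb Z_K\to[0,2]$ has average one. The model has *decay* $\alpha$ if $\hat f(k)=K^{-1}\sum_xf(x)e^{-2\pi\mathrm ikx/K}$ satisfies $|\hat f(k)|\asymp k^{-\alpha}$ for $1\le k\le K/2$, uniformly in $K$.

For example, $f(x)=2(K-1-x)/(K-1)$ on $0\le x<K$ makes the edge probability fall linearly with the forward lag. It has $|\hat f(k)|=1/((K-1)\sin(\pi k/K))$, so $\alpha=1$. Every $\alpha>1/2$ occurs (Section C).

**Corollary 2.2.** *Assume the cyclic ScBM with fixed decay $\alpha\in(1/2,3/2)$ and $d\le n/(2\sqrt K)$. Take $\tau=0$, $D=d$, $\omega=2$ and $\rho=K^{-1/2}$. Then*
$$\lambda_K^2\asymp\gamma^2\asymp K^{-2\alpha},\qquad \min\{\Lambda_y^2,\Lambda_z^2\}\gtrsim K^{1/2-2\alpha}.$$
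*For suitable $h$ and $t$,*
$$\frac{|\mathscr M_y|+|\mathscr M_z|}{n}=O_p\Big(\frac{K^{2\alpha-1/2}\log^3(2K)\log n}{d}\Big).$$

In this model, the sufficient conditions for weak consistency compare as follows.

| Bound | Required degree |
|---|---|
| RQY, first bound in (1) | $d\gg K^{2\alpha}\log n$ |
| Zhou and Amini (2019) | at least $d\gg K^{2\alpha}$ |
| Corollary 2.2 | $d\gg K^{2\alpha-1/2}\log^3(2K)\log n$ |

For instance, take $\alpha=1$, $d=K^{7/4}$ and $n=K^3$. Only $O(K^{7/8})$ of the $K$ singular values exceed the noise level $d^{-1/2}$, and the first two bounds diverge. DI-SPLIT is consistent on both sides. For polynomially growing degrees and $\alpha$ near $1/2$, the number of blocks allowed at a given degree is nearly squared.

The gain comes from the factor $\sqrt{w(T)}$ in Definition 2. The next result limits any further gain of this kind.

**Proposition 2.2.** *Let $K\ge4$ be a power of two, let $n$ be a multiple of $2K$, and let $K\le d\le n/(4\sqrt K)$. There is a finite family of $n\times n$ models, each with $K$ equal sending blocks and all $d_i=d$, with two properties.*

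1. *With $\tau=0$, the values $D=d/2$, $\omega=4$, $\rho=2d/n$ are admissible, and $\Lambda_y^2D\ge c$ throughout the family.*
2. *Every estimator has $\mathbb E|\mathscr M_y|\ge n/8$ under some member of the family.*

*Moreover, no estimator satisfies Theorem 2.1 if $\sqrt{w(T)}$ is replaced by $w(T)^{e}$ for a fixed $e>1/2$.*

So, for each such $K$, the condition that $\Lambda_y^2D$ diverges is necessary in the minimax sense, and it is sufficient up to logarithms.

## 3 Discussion

### 3.1 Related recursive and spectral methods

Recursive spectral partitioning is a classical idea. Dasgupta et al. (2006) analyze it in a planted partition model under a separation condition. Li et al. (2022) and Lei, Li and Lou (2020) study models whose edge probabilities are organized by a tree, and Li et al. show that recursion can outperform $K$-way spectral clustering there. Liu and Moitra (2020) apply spectral steps to shrinking sets of rows in a ranking problem. Ailon, Chen and Xu (2013) showed that small blocks need not obstruct the recovery of large ones.

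Several tools used here are borrowed. The threshold $\sqrt U$ is the randomized form of the rounding in the discrete Cheeger inequality (Alon, 1986). Charging each cut to its smaller side follows Kannan, Vempala and Vetta (2004). Diagonal deletion follows Florescu and Perkins (2016) and Ndaoud, Sigalla and Tsybakov (2022). Edge coloring is used by Chin, Rao and Vu (2015). Step 4 is the evidence accumulation of Fred and Jain (2005), and step 5 adapts the greedy rule of Charikar et al. (2001). The lower bound embeds the two-block problem of Florescu and Perkins and reveals all labels but one, as in Ndaoud (2022). The new parts are the guarantee through $\Lambda$ for arbitrary $B$, and the analysis of splits that cut through blocks (Lemmas B.2 and B.3).

When all blocks are equally far apart, $\Lambda_y$ has the same order as $\lambda_K$, and DI-SPLIT gains nothing. For the undirected symmetric model with $K\ll\sqrt N$, Chin, Mossel, Sohn and Wein (2025) give evidence that this threshold is a computational barrier. They, and Carpentier, Giraud and Verzelen (2025), cross it for $K\gg\sqrt N$ by counting walks and other subgraphs. Their mechanism is different from the one here, which also operates when $K\ll\sqrt N$.

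### 3.2 Conclusion

Under the DC-ScBM, consistent co-clustering in polynomial time does not require that the smallest singular value, or the closest pair of blocks, stand out against the noise of the whole graph. One visible contrast in each collection of blocks is enough.

The guarantee is for DI-SPLIT, and it makes no new claim about DI-SIM. It needs the inputs in (2) and carries logarithmic factors. Where the exponential bounds cited in Section 2.2 apply, they are sharper than (4). Proposition 2.2 is a minimax statement whose models may have many receiving blocks, so it does not show that $\Lambda$ governs every individual model. In particular, a single projection can do better when the rank is much smaller than the number of blocks.

# Supplementary materials

Sections A and B assume the hypotheses of Theorem 2.1 and write $\Lambda=\Lambda(\mathcal K)$. Their constants $C$ do not depend on $C_0$.

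By (2), row $i$ of $\mathscr L$ has squared length at most $\omega w_i$. Also $\|\mathscr L\|\le1$. Hence $\sigma_2(\mathscr L_T)^2\le\min\{1,\omega w(T)\}\le\beta(T)^2$. Together with (3), this gives

$$
C_0t\nu\le\Lambda^2\le\beta(T)\le1\qquad(T\subseteq\mathcal K,\ |T|\ge2).
\tag{7}
$$

In particular, $C_0th\ell\le D\le N$, and $\ell\ge1$. Cauchy–Schwarz gives, for any numbers $\phi_i$,

$$
\sum_iv_i\phi_i\le\Big(\sum_iw_i\phi_i^2\Big)^{1/2}.
\tag{8}
$$

## A Convergence of the local Gram matrices

The main tool is the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $X_k$ be independent, centered $n_1\times n_2$ matrices with $\|X_k\|\le M$. Suppose that $\|\sum\mathbb EX_kX_k^\top\|$ and $\|\sum\mathbb EX_k^\top X_k\|$ are at most $\sigma^2$. Then

$$
\mathbb P\Big(\Big\|\sum X_k\Big\|\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2/2}{\sigma^2+Mx/3}\Big).
$$

If $n_1,n_2\le N$, the norm is therefore at most $C(\sigma\sqrt\ell+M\ell)$, except with probability $e^{-10\ell}$. This includes scalar sums.

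**Lemma A.1** (Degrees). *There is an event $\mathcal D$, determined by $A^{(0)}$ and of probability at least $1-2\epsilon/N^2$, on which the following hold.*

1. *All of $\hat d_i+\tau$, $\hat p_j+\tau$ and $\hat V$ are within a factor $2$ of their population values.*
2. *For active $i$, $(\hat d_i-d_i)^2\le C\ell d_i$. Also $\hat v_i$ is within a factor $4$ of $v_i$, and $\hat w_i$ is within a factor $8$ of $w_i$.*
3. *The inactive nodes have total weight at most $155\ell/D$.*

*Proof.* Bernstein's inequality gives
$$|\hat d_i-d_i|\le2\sqrt{3d_i\ell}+4\ell\le d_i/4+16\ell,$$
except with probability $2e^{-3\ell}$, and likewise for each column. Let $\mathcal D$ be the intersection of these $N$ events. Part 1 follows from $D\ge64\ell$. An active node has $d_i\ge64\ell$, hence $|\hat d_i-d_i|\le d_i/2$, and part 2 follows. An inactive node has $d_i\le155\ell$. Since $w_i\le d_i/V$ and $V\ge N_rD$, part 3 follows. ∎

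Define $\mu_a(j)=\pi_a(j)/\sqrt{\hat p_j+\tau}$, and let $G$ have rows $\hat g_i\mu_{y_i}^\top$. Within each block, the rows of $G$ are exactly proportional to the observed numbers $\hat g_i$.

**Lemma A.2** (Concentration in a cell). *Fix $s\in\{1,\dots,h\}$ and write $b=b_s$. Let $S\subseteq\mathcal I$ satisfy $\hat v(S)\le2^{1-s}$. Suppose that $S$ is determined by $A^{(0)},\dots,A^{(s-1)}$ and by randomness independent of the colored graph. On $\mathcal D$, outside an event of probability $CNe^{-10\ell}$, all $u,u'$ supported on $S$ satisfy*

$$
\big|u'^\top(Q^{(s)}-GG^\top)u\big|\le C\sqrt{\nu b}\,\big(\|G^\top u\|\|u'\|+\|G^\top u'\|\|u\|\big)+C\nu\sqrt b\,\|u\|\|u'\|.
\tag{9}
$$

*Proof.* Restrict all matrices to the rows in $S$. Note that $\max\{\rho,\nu\}\le\sqrt b\le1$. Put $a_{ij}=\mathscr A_{ij}/((d_i+\tau)(p_j+\tau))$. Since $v(S)\le8\cdot2^{-s}$, (2) gives

$$
\sum_{i\in S}\mathscr A_{ij}\le8b(p_j+\tau),\qquad \sum_{i\in S}a_{ij}\le\frac{8b}D,\qquad\sum_ja_{ij}\le\frac1D.
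\tag{10}
$$

*The conditional mean.* Let $A^{<}=\sum_{r<s}A^{(r)}$ and $\varphi=\frac12+\frac{s-1}{4h}\le\frac34$. Given the earlier colors, the $A^{(s)}_{ij}$ are independent Bernoulli variables with means
$$\frac{\mathscr A_{ij}}{4h}\cdot\frac{1-A^<_{ij}}{1-\varphi\mathscr A_{ij}}.$$
So the conditional mean of $L^{(s)}$ is $\bar L=G+R_1+R_2$, where

$$
[R_1]_{i\cdot}=\frac{(d_i-\hat d_i)\mu_{y_i}^\top}{\sqrt{\hat d_i+\tau}},\qquad
[R_2]_{ij}=-\frac{\mathscr A_{ij}(A^<_{ij}-\varphi\mathscr A_{ij})}{(1-\varphi\mathscr A_{ij})\sqrt{(\hat d_i+\tau)(\hat p_j+\tau)}}.
$$

For a unit vector $z$, Lemma A.1, Jensen's inequality and (10) give
$$
\|R_1z\|^2\le\frac{C\ell}D\sum_{i\in S}d_i\langle\mu_{y_i},z\rangle^2
\le\frac{C\ell}D\sum_j\frac{z_j^2}{\hat p_j+\tau}\sum_{i\in S}\mathscr A_{ij}\le C\nu b.
$$

To bound $R_2$, restore all rows and replace the estimated degrees by population degrees. This costs a factor of at most $2$ in norm. Unconditionally, the resulting matrix has independent centered entries, bounded by $4\rho/D$, with variances at most $16\rho^2a_{ij}$. Every row and column of $(a_{ij})$ sums to at most $1/D$. Bernstein's inequality gives $\|R_2\|\le C\rho\sqrt{\ell/D}$. Therefore

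$$
\|\bar L-G\|\le C\sqrt{\nu b}.
\tag{11}
$$

*The noise.* Condition on the earlier colors and on $S$, and let $E=L^{(s)}-\bar L$. Its entries are independent and centered, and
$$|E_{ij}|\le Ch/D,\qquad \mathbb EE_{ij}^2\le Cha_{ij},\qquad 0\le\bar L_{ij}\le8\mathscr L_{ij},\qquad \bar L_{ij}^2\le C\rho a_{ij}.$$
Expanding the product gives

$$
Q^{(s)}=\bar L\bar L^\top+E\bar L^\top+\bar LE^\top+\operatorname{off}(EE^\top)-\operatorname{diag}\big(2L^{(s)}\bar L^\top-\bar L\bar L^\top\big).
\tag{12}
$$

*The diagonal term.* The scalar Bernstein inequality gives $4h\sum_jA^{(s)}_{ij}\le C(d_i+h\ell)\le C(d_i+\tau)$ for every $i\in S$. Thus $\sum_jL^{(s)}_{ij}\bar L_{ij}\le C\rho/D$. By (10), also $\sum_j\bar L_{ij}^2\le C\rho/D$. The last term of (12) has norm at most $C\rho/D\le C\nu\sqrt b$.

*The linear terms.* Let $\Gamma=\bar L^\top(\bar L\bar L^\top+\frac\rho DI)^{-1/2}$, with rows $\Gamma_j^\top$. Then $\|\Gamma\|\le1$ and
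$$\|\Gamma_j\|^2\le\frac D\rho\sum_{i\in S}\bar L_{ij}^2\le Cb.$$
Write $E\Gamma=\sum_{i,j}E_{ij}e_i\Gamma_j^\top$, where $e_i$ is a coordinate vector. Each summand has norm at most $Ch\sqrt b/D$. The two variance matrices are
$$\sum_i\Big(\sum_j\mathbb EE_{ij}^2\,\|\Gamma_j\|^2\Big)e_ie_i^\top
\qquad\text{and}\qquad
\sum_j\Big(\sum_i\mathbb EE_{ij}^2\Big)\Gamma_j\Gamma_j^\top.$$
By (10), both have norm at most $Chb/D$. Hence $\|E\Gamma\|\le C\sqrt{\nu b}$. Using (11) and $\rho/D\le\nu$,

$$
\|E\bar L^\top u\|\le\|E\Gamma\|\big(\|\bar L^\top u\|+\sqrt{\rho/D}\,\|u\|\big)
\le C\sqrt{\nu b}\,\|G^\top u\|+C\nu\sqrt b\,\|u\|.
\tag{13}
$$

*The quadratic term.* Write $\operatorname{off}(EE^\top)=\sum_jX_j$ with $X_j=\operatorname{off}(E_{\cdot j}E_{\cdot j}^\top)$. These matrices are independent and centered, and $\|X_j\|\le\|E_{\cdot j}\|^2$. The matrix $\mathbb EX_j^2$ is diagonal, with entries $\mathbb EE_{ij}^2\sum_{k\ne i}\mathbb EE_{kj}^2$. By (10),
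$$\Big\|\sum_j\mathbb EX_j^2\Big\|\le\sigma^2:=Ch^2b/D^2.$$
The scalar Bernstein inequality gives $\|E_{\cdot j}\|^2\le M:=C(hb/D+h^2\ell/D^2)$, except with probability $e^{-10\ell}$.

Let $X_j'=X_j\mathbf 1\{\|E_{\cdot j}\|^2\le M\}$. Then $\mathbb E(X_j'-\mathbb EX_j')^2\preceq\mathbb EX_j^2$. Since $\mathbb EX_j=0$, Cauchy–Schwarz gives $\|\mathbb EX_j'\|\le\sigma e^{-5\ell}$. Apply Bernstein's inequality to the centered $X_j'$. Outside an event of probability $(N+1)e^{-10\ell}$,
$$
\|\operatorname{off}(EE^\top)\|\le C(\sigma\sqrt\ell+M\ell)+N\sigma e^{-5\ell}\le C(\nu\sqrt b+\nu b+\nu^2)\le C\nu\sqrt b.
$$

Finally, expand $\bar L\bar L^\top-GG^\top$ and apply (11). Together with (12) and (13), this proves (9). The total failure probability is at most $CNe^{-10\ell}$. ∎

Call a tree *sound* if (9) holds in every examined cell, with $s$ equal to the level of the cell. Attach an independent uniform in advance to each position of the infinite ternary tree. For a level $s$ and a node $i$, consider the first examined cell of level $s$ that contains $i$, or the empty set if there is none. All of its ancestors have smaller levels. It is therefore determined by the uniforms and the colors below $s$, and Lemma A.2 applies to it. Every examined cell of level $s$ lies inside such a cell, and (9) passes to subsets.

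There are at most $hN\le N^2$ pairs $(s,i)$. So the probability that $\mathcal D$ holds and the tree is unsound is at most $C\epsilon N^{-7}$. Let $\mathbb P_*$ and $\mathbb E_*$ refer to the uniforms of one tree, with the colored graph held fixed. By Markov's inequality, with probability at least $1-\epsilon/2$, the colored graph satisfies

$$
\mathcal D\quad\text{and}\quad\mathbb P_*(\text{the tree is unsound})\le N^{-2}.
\tag{14}
$$

Section B fixes such a colored graph.

## B Clustering

### B.1 One split

For a cell $S$ that is split, let $\bar x_a$ be the $\hat w$-weighted mean of its scores over $S\cap a$. Define
$$\mathcal W(S)=\sum_{i\in S}\hat w_i(x_i-\bar x_{y_i})^2.$$
Since $|x_i|\le1$, always $\mathcal W(S)\le1$.

**Lemma B.1.** *Let $S$ be an examined cell of level $s$ in a sound tree. If $S$ is a leaf, then $\sigma_2(G_S)^2\le C\kappa_s$. If $S$ is split, then*
$$\mathcal W(S)\le\frac Ct\sum_{i\in S}\hat w_ix_i^2.$$

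*Proof.* Write $Q=Q^{(s)}$ and $b=b_s$. For a unit vector $u$ supported on $S$, take $u'=u$ in (9). The arithmetic–geometric mean inequality gives

$$
\|G^\top u\|^2\le2u^\top Qu+C\nu\sqrt b.
\tag{15}
$$

At a leaf, the right side is at most $C\kappa_s$ for every such $u$ orthogonal to $\hat g$. These vectors span a subspace of codimension one in $\mathbb R^S$. The Courant–Fischer theorem gives the first claim.

Suppose that $S$ is split, with maximizer $u$ and maximum $\lambda\ge\kappa_s$. By (15), $\|G^\top u\|^2\le C\lambda$. Let $u'$ be the component of $u$ orthogonal to the restrictions of $\hat g$ to the sets $S\cap a$. Then $G^\top u'=0$ and $u'\perp\hat g$. On $S$, the vector $Qu-\lambda u$ is a multiple of $\hat g$, so $u'^\top Qu=\lambda\|u'\|^2$. Now (9) yields
$$
\|u'\|\le C\sqrt{\frac{\nu b}{\lambda}}+C\frac{\nu\sqrt b}{\lambda}\le\frac C{\sqrt t}.
$$

For the raw scores $x_i=u_i/\hat g_i$, one has $\mathcal W(S)=\|u'\|^2/\hat V$, $\sum\hat w_ix_i^2=1/\hat V$ and $\sum\hat w_ix_i=0$. So the second claim holds for them. Subtracting the median leaves $\mathcal W(S)$ unchanged and cannot decrease $\sum\hat w_ix_i^2$. Rescaling multiplies both by the same factor. ∎

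### B.2 Nodes in the same block

For active nodes, let $\Delta(i,i')=\mathbb P_*(i\text{ and }i'\text{ lie in different leaves})$.

**Lemma B.2.** *One can choose an active representative $r_a$ in each block that has active nodes, so that*
$$\sum_{i\in\mathcal I}w_i\,\Delta(i,r_{y_i})^2\le Ch^2/t.$$

*Proof.* Sums over $S$ run over the split cells of the tree, and $x_i$ is the score in $S$. A cell and its scores are determined before its own uniform is used.

Call $\{x_i>\sqrt U\}$ and $\{x_i<-\sqrt U\}$ the *outer* children. Each has at most half the $\hat w$-weight of its parent. The root has $\hat w$-weight at most one, so a node enters an outer child at most $h$ times. Given a split cell containing $i$, it does so with probability $x_i^2$. Therefore

$$
\mathbb E_*\sum_{S\ni i}x_i^2\le h.
\tag{16}
$$

A split separates $i$ and $i'$ with probability $|x_i^2-x_{i'}^2|$ if their scores have the same sign, and $\max\{x_i^2,x_{i'}^2\}$ otherwise. Both are at most $|x_i-x_{i'}|(|x_i|+|x_{i'}|)$. Sum over the split cells containing both nodes, and apply Cauchy–Schwarz and (16):
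$$\Delta(i,i')^2\le4h\,\mathbb E_*\sum_{S\ni i,i'}(x_i-x_{i'})^2.$$
For each cell and block,
$$\sum_{i,i'\in S\cap a}\hat w_i\hat w_{i'}(x_i-x_{i'})^2=2\hat w(S\cap a)\sum_{i\in S\cap a}\hat w_i(x_i-\bar x_a)^2.$$
It follows that
$$
\sum_a\sum_{i,i'\in a\cap\mathcal I}\frac{\hat w_i\hat w_{i'}}{\hat w(a\cap\mathcal I)}\Delta(i,i')^2
\le8h\,\mathbb E_*\sum_S\mathcal W(S)
\le8h\Big(\frac{Ch}t+\frac1N\Big).
$$
In the last step, sound trees are handled by Lemma B.1 and (16). An unsound tree has $\sum_S\mathcal W(S)\le N$, and (14) bounds its probability.

Since $t\le N$, the right side is at most $Ch^2/t$. The term for block $a$ is a weighted average over $i'$. Choose $r_a$ to do no worse than this average, and use $w_i\le8\hat w_i$. ∎

### B.3 Nodes in different blocks

Put $\eta=h^2/t+w(\mathcal K^c)$.

**Lemma B.3.** *There is a set $\mathcal R\subseteq\mathcal I$, whose complement among all rows has weight at most $C\eta$, such that for $i,i'\in\mathcal R$,*
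$$\Delta(i,i')\le0.02\ \text{ if }y_i=y_{i'},\qquad \Delta(i,i')\ge0.94\ \text{ if }y_i\ne y_{i'}.$$

*Proof.* In a given tree, call node $i$ *stray* if it is inactive, if its block is outside $\mathcal K$, or if it is not in the leaf of $r_{y_i}$. Let $\phi_i=\mathbb P_*(i\text{ is stray})$. Lemmas A.1 and B.2, with $\ell/D\le1/t$, give $\sum_iw_i\phi_i^2\le C\eta$.

Call a block *whole* if its stray nodes carry at most half of its weight. Let $q_a=\mathbb P_*(a\text{ is not whole})$. Markov's inequality gives $q_a\le2\sum_{i\in a}w_i\phi_i/w(a)$. By Jensen's inequality, $\sum_aw(a)q_a^2\le C\eta$.

Let $\mathcal J$ contain the stray nodes and all nodes of blocks that are not whole. By (8),
$$\mathbb E_*v(\mathcal J)\le\sum_iv_i(\phi_i+q_{y_i})\le C\sqrt\eta.$$
Call a tree *typical* if it is sound and $v(\mathcal J)$ is at most $200$ times this bound. A tree is typical with $\mathbb P_*$-probability at least $0.99$.

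Fix a typical tree and a leaf $S$. Let $T$ be the collection of whole blocks whose representatives lie in $S$. Then $T\subseteq\mathcal K$, and each block of $T$ has at least half its weight in $S$. Every node of $S$ lies in a block of $T$ or in $\mathcal J$. By (8),

$$
v(S)\le\sqrt{w(T)}+v(S\cap\mathcal J).
\tag{17}
$$

Suppose that $|T|\ge2$. Then $\hat w(S)\ge w(T)/16>2^{-h}$, so $S$ was examined, at some level $s$. Moreover,
$$G_S^\top G_S\succeq cV\sum_{a\in T}w(a)\mu_a\mu_a^\top=c\,J\mathscr L_T^\top\mathscr L_TJ,$$
where $J$ is diagonal with $J_{jj}^2=(p_j+\tau)/(\hat p_j+\tau)\ge1/2$. With Lemma B.1 and (7), this gives
$$C_0t\nu\,\beta(T)\le\sigma_2(\mathscr L_T)^2\le C\sigma_2(G_S)^2\le C\nu\big(tb_s+\sqrt{tb_s}\big).$$

Since $b_s\le1$, a large $C_0$ forces $\beta(T)<1$. Hence $\beta(T)=(\omega+\sqrt\omega)\sqrt{w(T)}+\rho$. Since $2^{-s}<\hat v(S)\le4v(S)$, the same display gives
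$$\beta(T)\le\frac C{C_0}\Big(\omega v(S)+\sqrt{\omega v(S)/t}+\rho+\nu\Big).$$
Here $\rho\le\beta(T)$, and $\nu\le\beta(T)$ by (7). For large $C_0$, these two terms can be absorbed on the left, giving $\beta(T)\le\frac12(\omega v(S)+\sqrt{\omega v(S)/t})$. Divide by $\omega+\sqrt\omega$ and use (17):
$$\sqrt{w(T)}\le v(S\cap\mathcal J)+\sqrt{v(S)/t}.$$
The leaves are disjoint, so squaring and summing gives

$$
\sum_{\text{leaves with }|T|\ge2}w(T)\le2v(\mathcal J)^2+\frac2t\le C\eta.
\tag{18}
$$

Let $\psi_a$ be the $\mathbb P_*$-probability that the tree is typical and $a$ belongs to such a collection with $|T|\ge2$. By (18), $\sum_aw(a)\psi_a\le C\eta$. Define
$$\mathcal R=\{i:\ \phi_i\le0.01,\ q_{y_i}\le0.01,\ \psi_{y_i}\le0.01\}.$$
The three weighted bounds show that its complement has weight at most $C\eta$.

Two nodes of $\mathcal R$ in the same block share a leaf unless one is stray. This proves the first inequality. If two nodes of $\mathcal R$ in blocks $a\ne a'$ share a leaf, then the tree is atypical, or one node is stray, or one block is not whole, or the event defining $\psi_a$ occurs. These possibilities have total probability at most $0.01+0.02+0.02+0.01$. ∎

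### B.4 Proof of Theorem 2.1

By Hoeffding's inequality and a union bound, $|\hat\Delta-\Delta|\le0.01$ for all pairs, except with conditional probability $\epsilon/2$. Then the sets $\mathcal R\cap a$ have $\hat\Delta$-diameter at most $0.03$ and are at least $0.93$ apart. The function $\hat\Delta$ satisfies the triangle inequality. So each cluster from step 5 has diameter at most $0.4$ and meets at most one of these sets.

For a nonempty $\mathcal R\cap a$, consider the first cluster that meets it. If the core of its center also meets $\mathcal R\cap a$, the cluster contains all of $\mathcal R\cap a$. In that case, match the cluster with $a$.

Otherwise the core is disjoint from $\mathcal R$. All of $\mathcal R\cap a$ remained at that time and lay in the core of any of its members. By the greedy choice, the chosen core has $\hat w$-weight at least $\hat w(\mathcal R\cap a)$. Different blocks give disjoint cores. Thus the sets $\mathcal R\cap a$ of unmatched blocks have total $\hat w$-weight at most $\hat w(\mathcal I\setminus\mathcal R)$.

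The matching is one to one. By Lemmas A.1 and B.3, its misclustered nodes have weight at most $C\eta$. Together with (14), the failure probability is at most $\epsilon$. ∎

## C Comparisons and examples

**Proof of Proposition 2.1.** The matrix $\mathscr L_T$ has the same positive singular values as $H_T$. Adding rows cannot decrease $\sigma_2$, and $\beta(T)\le1$, so $\Lambda_y\ge\gamma$. If the rank is $k_y$, every principal submatrix of $HH^\top$ has all eigenvalues at least $\lambda_K^2$. This proves part 1.

Two nonnegative vectors $x,x'$ of equal length form a matrix with $\sigma_2^2=\|x-x'\|^2/2$. Part 2 follows from this and the transposed inequality $\Lambda_y\ge\gamma$.

For part 3, fix $a\in T$. Then $\sigma_2(\mathscr L_T)\ge\gamma_{aa'}$ for every other $a'\in T$. Hence
$$\frac{w(T)}{\sigma_2(\mathscr L_T)^4}\le\sum_{a'\in T\setminus\{a\}}\frac{w(a)+w(a')}{\gamma_{aa'}^4}.$$
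Insert this into Definition 2. ∎

**Proof of Corollary 2.1.** Take $h=\lceil\log_2(16k_y/c_*)\rceil$ and $t=\Lambda_y^2D/(C_0h\ell)$. If $t<1$, then (5) is trivial. Otherwise apply Theorem 2.1 with all blocks in $\mathcal K$.

When the rank is $k_y$, the left singular space of $\mathscr L$ is the column space of $\bar Y$. So $m_y^2=\min_iw_i/w(y_i)\le(K/c_*)\min_iw_i$. Now (6) follows from $|\mathscr M_y|\le w(\mathscr M_y)/\min_iw_i$. ∎

**Proof of Corollary 2.2.** Constants in this proof may depend on the decay assumption. Here $w_i=1/n$ and $H_{ab}=f(b-a)/K$. The singular values are $|\hat f(k)|$, so $\lambda_K^2\asymp K^{-2\alpha}$. By Parseval's identity and $\alpha<3/2$,
$$\lambda_K^2\le\gamma^2\le\gamma_{01}^2=\frac2K\sum_{k\in\mathbb Z_K}\sin^2(\pi k/K)\,|\hat f(k)|^2\le CK^{-2\alpha}.$$

Given $T$ with $|T|\ge2$, choose an arc of $\mathbb Z_K$ containing exactly $\lfloor|T|/2\rfloor$ of its blocks. Let $\phi\in\mathbb R^K$ equal $x$ on the arc and $x'$ off it. Summing a geometric series gives $|\hat\phi(k)|\le|x-x'|/(2k)$ for $1\le k\le K/2$. For $z=H^{-1}\phi$,
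$$
\|H_Tz\|^2\ge\frac{|T|}3(x^2+x'^2),\qquad
\|z\|^2=K\sum_k\frac{|\hat\phi(k)|^2}{|\hat f(k)|^2}\le CK^{2\alpha}(x^2+x'^2).
$$
The last step uses $\sum_{k\le K/2}k^{2\alpha-2}\le CK^{2\alpha-1}$, which holds for $\alpha>1/2$.

These vectors $z$ form a two-dimensional space, so $\sigma_2(H_T)^2\ge c|T|K^{-2\alpha}$. Also $\beta(T)\le5\sqrt{|T|/K}$. Hence $\Lambda_y^2\ge cK^{1/2-2\alpha}$. The transposed model is cyclic with the same decay. Apply (5) to both sides with $\epsilon=1/n$. ∎

To obtain any decay $\alpha>1/2$, take
$$f(x)=1+c_\alpha\sum_{1\le k\le K/2}\varsigma_kk^{-\alpha}\cos(2\pi kx/K),$$
where $\varsigma_k$ are the Rudin–Shapiro signs. They satisfy the classical bound $\sup_x|\sum_{k\le m}\varsigma_ke^{\mathrm ikx}|\le C\sqrt m$. Summation by parts bounds the sum defining $f$ uniformly in $K$, so $f$ takes values in $[0,2]$ for small $c_\alpha$.

**Proof of Proposition 2.2.** Arrange the rows in pairs $(i,\pm1)$ and the columns in pairs $(j,\pm1)$. Divide the row pairs into $K/2$ groups of $n/K$ pairs each. Choose $\chi_1,\dots,\chi_{K/2}\in\{\pm1\}^{n/2}$ orthogonal to one another and to the constant vector, by repeating the columns of a Hadamard matrix of order $K$.

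Put $\xi^2=c_1\sqrt K/d$ for a small constant $c_1\le1/16$. The family is indexed by signs $s_i$ and $\zeta_{gj}$. For pair $i$ in group $g$, and $\iota,\iota'\in\{\pm1\}$, set
$$
\mathscr A_{(i,\iota),(j,\iota')}=\frac dn\Big(1+\tfrac12\chi_g(j)+\xi\,\iota\iota'\,s_i\zeta_{gj}\Big).
$$
The sending block of $(i,\iota)$ is $(g,\iota s_i)$. The receiving blocks are the sets of identical columns. Row sums equal $d$, column sums lie in $[d/2,3d/2]$, and entries lie in $[d/(4n),2d/n]$. So the stated inputs are admissible.

*The local gap.* The matrix $\mathscr L$ differs from $\mathscr A/d$ by column factors between $\sqrt{2/3}$ and $\sqrt2$. The rows of $\mathscr A/d$ have equal length. By the two-vector formula in the proof of Proposition 2.1, $\gamma_{aa'}^2\ge c\xi^2/K$ for the two blocks of one group, and $\gamma_{aa'}^2\ge c/K$ for blocks in different groups.

If $T$ is one group, then $\beta(T)\le C/\sqrt K$. Every other $T$ meets two groups. Since $d\ge K$,
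$$\Lambda_y^2D\ge c\min\{d\xi^2/\sqrt K,\ d/K\}\ge c\,c_1.$$

*The risk.* Draw all signs independently and uniformly. For distributions $P,P'$, write
$$\mathsf H^2=\sum(\sqrt P-\sqrt{P'})^2,\qquad \mathsf T=\sum\frac{(P-P')^2}{P+P'}.$$
Then $\mathsf H^2\le\mathsf T\le2\mathsf H^2$. Total variation is at most $\mathsf H$, and $\mathsf H^2$ is subadditive over products.

Fix a row pair $i$ in group $g$. Let $P_j^\pm$ be the law of the four entries joining it to column pair $j$, given $s_i\zeta_{gj}=\pm1$. Then $\mathsf H^2(P_j^+,P_j^-)\le C\xi^2d/n$.

Reveal all other rows and their signs $s_k$. Given this information, $s_i$ is uniform and independent of the $\zeta_{gj}$. These are independent over $j$, with conditional means $\bar\zeta_j$. By Bayes' formula, $\mathbb E\bar\zeta_j^2$ is half the $\mathsf T$-divergence between the two laws of the revealed entries that involve $\zeta_{gj}$. Hence
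$$\mathbb E\bar\zeta_j^2\le\frac nK\cdot\frac{C\xi^2d}n.$$

Given also $s_i=\pm1$, the two rows of pair $i$ have law
$$\prod_j\Big(\frac{1\pm\bar\zeta_j}2P_j^++\frac{1\mp\bar\zeta_j}2P_j^-\Big).$$
The $\mathsf T$-divergence between the $j$th factors is $\bar\zeta_j^2\,\mathsf T(P_j^+,P_j^-)$. The expected squared total variation between the two products is therefore at most $C\xi^4d^2/K=Cc_1^2$. For small $c_1$, this is at most $1/4$.

So, for another pair $i'$ in the same group, every guess of $s_is_{i'}$ is wrong with probability at least $1/4$. Given a clustering and a sign $\iota$, guess $+1$ exactly when $(i,\iota)$ and $(i',\iota)$ share a cluster. This guess is right if neither node is misclustered. Their two misclustering probabilities thus sum to at least $1/4$. Averaging gives $\mathbb E|\mathscr M_y|\ge n/8$ under the random signs, and hence under some fixed choice of signs.

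*The exponent.* It suffices to treat $1/2<e\le1$. Take $d=K^{3/2}$ and $n=K^4$. With $w(T)^e$ in Definition 2, the calculation of the local gap gives $\Lambda_y^2D\ge cK^{e-1/2}$. Theorem 2.1 with $\epsilon=1/n$ would then give $\mathbb E|\mathscr M_y|/n\to0$ uniformly over the family as $K\to\infty$. This contradicts the risk bound. ∎
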